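# Sampled-data Systems: A Logarithmic Small-gain Theorem for Arbitrary Sampling and Iteration Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a continuous-time (CT) plant in feedback with a discrete-time (DT) iteration through a sampler and a zero-order hold. Both subsystems are globally Lipschitz and contracting, and may be nonlinear. Chen, Bullo and Dall'Anese associated with each subsystem a gain $\Gamma$ formed from Lipschitz constants. They showed that if the product of these gains is below one, the loop is stable for every sampling period and iteration count. We ask how far $\Gamma$ can be replaced by the incremental $L_2$ gain $\gamma\le\Gamma$.

We show that the relevant gain is of order $\gamma\log(2\Gamma/\gamma)$. If the product of the two such gains is below an absolute constant, the origin is globally asymptotically stable for all non-Zeno sampling sequences and all sequences of iteration counts. Convergence is exponential when the sampling intervals are bounded. Measurements may be delayed by any bounded number of samples, provided that they are used in order. Above a second absolute constant, there is an unstable linear loop obeying the same gain bounds. The proof bounds both subsystems in a variation seminorm that sampling cannot increase. Further linear examples show that the theorem fails if samples are reordered, or if $\Gamma$ is replaced by the exact peak-to-peak gain.

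## I. Introduction

This paper studies a CT plant controlled by a DT iteration. At the $k$th sampling instant, the iteration receives a measurement and performs $n_k$ steps. Its output is then held until the next instant. For a constant period $T$ and a constant count $n$, Chen, Bullo and Dall'Anese [1, Thm. III.4] proved exponential stability under the condition

$$
\Gamma_f\Gamma_{\mathsf G}<1,\qquad 
\Gamma_f=\frac{\mathsf{Lip}_z(f)}{-\mathsf{osLip}_x(f)},\qquad 
\Gamma_{\mathsf G}=\frac{\mathsf{Lip}_x(\mathsf G)}{1-\mathsf{Lip}_z(\mathsf G)}, \tag{1}
$$

where $f$ is the contracting vector field of the plant and $\mathsf G$ is the contracting iteration map. They point out that (1) involves neither $T$ nor $n$.

The classical small-gain theorem [3] is usually applied with energy gains $\gamma_f,\gamma_{\mathsf G}$, which are $H_\infty$ norms in the linear time-invariant (LTI) case. These can be smaller than $\Gamma_f,\Gamma_{\mathsf G}$ by an arbitrary factor. We have two goals: *(i)* to determine how small the energy gains must be for stability to be independent of the timing; and *(ii)* to identify the features of the loop that make such a guarantee possible.

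*Motivations.* In online optimization-based control, and in suboptimal model predictive control (MPC) in particular [4], the DT subsystem is a solver. Its update interval and iteration count may depend on processor load or be adapted online [5], so a certificate should cover time-varying schedules. It should also account for cancellations inside each subsystem. Energy gains do so, whereas (1) bounds each response by an exponential envelope.

*Connections to the literature.* The closest work is [1], whose results for small sampling periods were recently extended to stochastic loops in [6]. Other tests based on subsystem gains fall into two groups.

The first group works with the supremum norm, which sampling and delays do not increase. It includes input-to-state and Razumikhin-type small-gain theorems [7], [8]; see also [9]. With linear gains, these arguments give timing-independent stability when the product of the peak-to-peak gains is below one. Peak-to-peak gains can greatly exceed energy gains [10].

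The second group works with energy. The sampler is unbounded on $L_2$ [11], so these tests treat sampling as a perturbation. Its size is computed from the period, from a bound on the intervals, or from a bound on the jitter [12]–[15]; see the survey [16]. We are not aware of an earlier result for general contracting subsystems in which energy gains certify stability with no restriction on the intervals.

Our tools come from real analysis. The seminorm we use is built from Chanturiya's modulus of variation [17]. It belongs to the interpolation scale between bounded variation and $L_\infty$ studied in [18], [19]. The proof also uses the input-splitting idea of nonlinear interpolation [20], and a truncation of scales of the kind that produces the logarithm in the Brezis–Gallouët inequality [21].

*Contributions.* For $0<\gamma\le\Gamma$, define

$$
\Lambda(\gamma,\Gamma):=\min\big\{\Gamma,\ 30\,\gamma\log_2(11\,\Gamma/\gamma)\big\}, \tag{2}
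$$

and write $\Lambda_f,\Lambda_{\mathsf G}$ for its values on the two subsystems.

*(a)* For globally Lipschitz contracting subsystems, we prove that $\Lambda_f\Lambda_{\mathsf G}<1$ implies stability of the origin, uniformly over sampling sequences and iteration counts. Order-preserving delays of a bounded number of samples are allowed. The condition does not involve the dimensions, the stiffness of the plant, or the delay bound. It contains (1), and it certifies loops for which the product of the exact peak-to-peak gains is arbitrarily large.

*(b)* Among tests that use only the four gains, this condition is optimal up to an absolute constant. In particular, both logarithms are needed.

*(c)* We show that the result depends on the samples being used in order. We also show that the quantity $\Gamma$ inside the logarithm cannot be replaced by the exact peak-to-peak gain.

These implications are collected below.

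| Gains | Timing | Conclusion |
|---|---|---|
| $\Lambda_f\Lambda_{\mathsf G}<1$ | any, samples in order | every loop is stable |
| $\Lambda_f\Lambda_{\mathsf G}>10^4$ | constant | some LTI loop is unstable |
| $\Lambda_f\Lambda_{\mathsf G}$ arbitrarily small | samples reordered | some LTI loop is unstable |
| the same, with peak-to-peak gains for $\Gamma$ | periodic, no delay | some LTI loop is unstable |

Section II introduces the seminorm, and Section III states the model and the results. Section IV treats input-constrained MPC. Section V contains the proofs, and Section VI concludes.

## II. Mathematical Preliminaries

### A. Notation and definitions

Inputs and outputs are measured in the Euclidean norm $|\cdot|$. Each state space carries an arbitrary fixed norm $\|\cdot\|$, and matrices carry the induced norms. The symbols $\mathsf{Lip}$ and $\mathsf{osLip}$ denote Lipschitz and one-sided Lipschitz constants in the indicated argument, uniformly in the other argument [2]. We write $\|\cdot\|_2$ for $L_2$ and $\ell_2$ norms, and $\mathrm{TV}$ for total variation.

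We let $\mathcal S$ be the space of bounded measurable signals on $\mathbb R$ that vanish for all sufficiently negative times. The peak-to-peak gain of an LTI system is its induced $L_\infty$ or $\ell_\infty$ norm. We will use Hardy's inequality: for $a_m\ge0$,

$$
\sum_{m\ge1}\Big(\frac{a_1+\dots+a_m}{m}\Big)^2\le4\sum_{m\ge1}a_m^2. \tag{3}
$$

### B. A seminorm that sampling cannot increase

**Definition 1 (Variation seminorm).** Let $u$ be a vector-valued function on a subset of $\mathbb R$. An *$m$-family* is a choice of points $s_1\le s_1'\le s_2\le\dots\le s_m\le s_m'$ in its domain. The *increments* of the family are the numbers $|u(s_i')-u(s_i)|$. Let $v_m(u)$ and $\underline v_m(u)$ be the suprema, over all $m$-families, of the mean increment and of the smallest increment, respectively. Set

$$
\mathsf V(u):=\Big(\sum_{m\ge1}v_m(u)^2\Big)^{1/2}\in[0,\infty].
$$

The following properties are immediate.

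- **(V1)** $\mathsf V$ is homogeneous and subadditive. Since $v_m\le \mathrm{TV}/m$, we have $\mathsf V\le2\,\mathrm{TV}$.
- **(V2)** $\mathsf V(u\circ\sigma)\le\mathsf V(u)$ for every nondecreasing map $\sigma$. Also, $\mathsf V(\phi\circ u)\le\mathsf{Lip}(\phi)\mathsf V(u)$.
- **(V3)** The $m$th largest increment of any family is at most $\underline v_m(u)\le v_m(u)$. Hence the squared increments of any family sum to at most $\mathsf V(u)^2$.

Sampling, holding and order-preserving delays are compositions with nondecreasing maps. By (V2), each has gain at most one in $\mathsf V$.

## III. Interconnection under Arbitrary Schedules

### A. Model setup and assumptions

The plant is $\dot x=f(x,u)$, with output $Cx$. The iteration is $z^+=\mathsf G(w,z)$, with output $Ez$. Both are finite-dimensional and globally defined, with $f(0,0)=0$ and $\mathsf G(0,0)=0$. We write $\mathsf G^n(w,\cdot)$ for the $n$-fold composition of $\mathsf G(w,\cdot)$.

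**Definition 2 (Schedule).** A *schedule with delay bound* $D\in\mathbb Z_{\ge0}$ consists of instants $0=t_0<t_1<\cdots$ tending to infinity and, for each $k\ge1$, integers $n_k\ge1$ and $\sigma(k)\in[k-D,k]$. It is *in order* if $\sigma$ is nondecreasing.

Writing $x_k=x(t_k)$, the interconnection is

$$
\begin{aligned}
\dot x(t)&=f(x(t),Ez_k), && t\in[t_k,t_{k+1}),\ k\ge0,\\
z_k&=\mathsf G^{n_k}(Cx_{\sigma(k)},z_{k-1}), && k\ge1.
\end{aligned} \tag{4}
$$

The initial data $z_0,x_0,x_{-1},\dots,x_{-D}$ are arbitrary. The model of [1] corresponds to $t_k=kT$, $n_k=n$, $D=0$, and identity matrices $C,E$.

**Assumption 1 (Contracting subsystems).** The maps $f$ and $\mathsf G$ are globally Lipschitz, with $\mathsf{osLip}_x(f)\le-\zeta<0$ and $\mathsf{Lip}_z(\mathsf G)\le q$ for some $q\in(0,1)$. The *Lipschitz gains* are any numbers satisfying

$$
\Gamma_f\ge\frac{\|C\|\,\mathsf{Lip}_u(f)}{\zeta},\qquad 
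\Gamma_{\mathsf G}\ge\frac{\|E\|\,\mathsf{Lip}_w(\mathsf G)}{1-q}.
$$

**Assumption 2 (Incremental energy gains).** There are $\gamma_f\in(0,\Gamma_f]$ and $\gamma_{\mathsf G}\in(0,\Gamma_{\mathsf G}]$ such that the responses from the zero state to any two bounded inputs satisfy

$$
\|Cx-C\bar x\|_2\le\gamma_f\|u-\bar u\|_2,\qquad 
\|Ez-E\bar z\|_2\le\gamma_{\mathsf G}\|w-\bar w\|_2 .
$$

Here $\dot x=f(x,u)$ with $u$ measurable, and $z_j=\mathsf G(w_j,z_{j-1})$.

Assumption 2 concerns each subsystem separately, with no sampling. It excludes no system that satisfies Assumption 1. Indeed, contraction gives [1, Lemma V.4]

$$
\|x(t)-\bar x(t)\|\le e^{-\zeta t}\|x(0)-\bar x(0)\|+\mathsf{Lip}_u(f)\int_0^te^{-\zeta(t-s)}|u(s)-\bar u(s)|\,ds \tag{5}
$$

and, by induction,

$$
\|z_j-\bar z_j\|\le q^j\|z_0-\bar z_0\|+\mathsf{Lip}_w(\mathsf G)\sum_{i=1}^jq^{j-i}|w_i-\bar w_i|. \tag{6}
$$

By Young's inequality, the choice $\gamma=\Gamma$ is therefore always valid.

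### B. Supporting result: the gain in the variation seminorm

**Definition 3.** Let $\gamma>0$ and $R\ge1$. A map $\mathcal P$ from $\mathcal S$ to continuous signals has *type* $(\gamma,R)$ if $\mathcal P0=0$, it commutes with time shifts, and there is $\xi>0$ such that, for all $u,\bar u\in\mathcal S$ and all $t$,

$$
\|\mathcal Pu-\mathcal P\bar u\|_2\le\gamma\|u-\bar u\|_2, \tag{7}
$$

$$
|\mathcal Pu-\mathcal P\bar u|(t)\le\gamma R\int_0^\infty\xi e^{-\xi s}\,|u-\bar u|(t-s)\,ds. \tag{8}
$$

**Theorem III.1 (Variation gain).** *If $\mathcal P$ has type $(\gamma,R)$, then for every $u\in\mathcal S$,*

$$
\mathsf V(\mathcal Pu)\le30\,\gamma\log_2(4R)\,\mathsf V(u).
$$

This is the main technical step. By time invariance, (7) compares the increments of the input and of the output at each time scale. There are infinitely many scales, but (8) ensures that only $O(\log R)$ of them contribute appreciably to the $m$th largest increment in a given time window.

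### C. Main results

We measure the state and the elapsed time by

$$
Y_k:=\|z_k\|+\max_{k-D\le j\le k}\|x_j\|,\qquad 
\tau_k:=\sum_{j=1}^k\min\{t_j-t_{j-1},1\}.
$$

Note that $\tau_k\to\infty$. The cap in $\tau_k$ is needed because no feedback acts during a hold, however long it lasts.

**Theorem III.2 (Logarithmic small-gain theorem).** *Let Assumptions 1 and 2 hold, and suppose that*

$$
\Lambda(\gamma_f,\Gamma_f)\,\Lambda(\gamma_{\mathsf G},\Gamma_{\mathsf G})<1. \tag{9}
$$

*Then for every $D$ there are $r,a>0$ with the following property. For every in-order schedule with delay bound $D$, every solution of (4) satisfies*

$$
Y_k+\sup_{t\in[t_k,t_{k+1}]}\|x(t)\|\le re^{-a\tau_k}Y_0,\qquad k\ge0. \tag{10}
$$

*In particular, the origin is globally asymptotically stable. It is globally exponentially stable if the sampling intervals are bounded above.*

**Remark 1 (Scope).** The constants in (10) are common to all schedules with the given delay bound. The schedule may therefore be chosen online from the state, and no minimum dwell time is needed. Unlike [1, Thm. III.4], the theorem does not assert contraction between two arbitrary solutions. For LTI subsystems, (10) applies to differences of solutions as well.

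**Remark 2 (Constants).** Since $\Lambda\le\Gamma$, condition (9) holds whenever $\Gamma_f\Gamma_{\mathsf G}<1$. The logarithmic term in (2) is the smaller one once $\Gamma/\gamma\ge360$. We have not optimized the constants.

For the converse, define

$$
\underline\Lambda(\gamma,\Gamma):=\gamma\max\{1,\tfrac2\pi\ln(\Gamma/\gamma)\}.
$$

**Theorem III.3 (Optimality).** *Let $0<\gamma_f\le\Gamma_f$ and $0<\gamma_{\mathsf G}\le\Gamma_{\mathsf G}$ satisfy*

$$
\underline\Lambda(\gamma_f,\Gamma_f)\,\underline\Lambda(\gamma_{\mathsf G},\Gamma_{\mathsf G})>1.
$$

*Then there are single-input single-output LTI subsystems, satisfying Assumptions 1 and 2 with these gains, for which (4) has an exponentially growing solution under a constant schedule with $D=0$. The hypothesis holds whenever $\Lambda_f\Lambda_{\mathsf G}>10^4$.*

Thus, for given ratios $R_f=\Gamma_f/\gamma_f$ and $R_{\mathsf G}=\Gamma_{\mathsf G}/\gamma_{\mathsf G}$, the threshold on $\gamma_f\gamma_{\mathsf G}$ that guarantees stability under all in-order schedules is, up to absolute constants,

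$$
\frac{1}{\log(2R_f)\,\log(2R_{\mathsf G})}.
$$

### D. Two limitations, already present for LTI systems

The first limitation concerns the order of the samples.

**Proposition III.4 (Order matters).** *For every $\alpha>1$ and $\delta>0$, there are LTI subsystems satisfying Assumptions 1 and 2 such that:*

*(i) $\Lambda_f\Lambda_{\mathsf G}<\delta$ and $\Gamma_f\Gamma_{\mathsf G}=e\alpha$, and the product of the peak-to-peak gains equals $\alpha$;*

*(ii) system (4) has an exponentially growing solution under a schedule with constant period, $n_k=1$ and bounded delay that is not in order.*

Taking $\alpha$ large shows that Theorem III.2 improves on the peak-to-peak small-gain test by an unbounded factor. Part (ii) shows that the theorem cannot follow from any argument that is insensitive to the order of the samples.

The second limitation concerns the quantity inside the logarithm.

**Proposition III.5 (The Lipschitz gain matters).** *For every even $d\ge2$, there are LTI subsystems with $d+1$ states each, satisfying Assumptions 1 and 2 with $\gamma_f=3$ and $\gamma_{\mathsf G}=6/\sqrt d$, such that:*

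*(i) their peak-to-peak gains are at most $d\gamma_f$ and $d\gamma_{\mathsf G}$;*

*(ii) system (4) has an exponentially growing solution under a periodic schedule with $D=0$.*

In this family, $\gamma_f\gamma_{\mathsf G}\log^2d\to0$. Hence Theorem III.2 becomes false if $\Gamma$ is replaced by the peak-to-peak gain, or if $\Gamma/\gamma$ is replaced by the state dimension.

## IV. Application to Model Predictive Control

Consider the condensed input-constrained MPC problem

$$
\min_{z\in\mathcal U}\ \tfrac12z^\top Hz+z^\top Fw .
$$

Here $w$ is the measurement, $F\ne0$, $0\prec\mu I\preceq H\preceq\ell I$, and $\mathcal U$ is closed, convex and contains the origin. The matrix $E$ extracts the first input block of $z$. The solver is projected gradient descent,

$$
\mathsf G(w,z)=\operatorname{proj}_{\mathcal U}\big(z-\ell^{-1}(Hz+Fw)\big).
$$

Set $\kappa=\ell/\mu>1$ and $\gamma_{\mathsf{mpc}}=\|EH^{-1/2}\|\,\|H^{-1/2}F\|$, in spectral norms.

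**Corollary IV.1.** *Let the plant, which need not equal the prediction model, satisfy Assumptions 1 and 2. If*

$$
30\,\Lambda_f\,\gamma_{\mathsf{mpc}}\log_2(11\kappa)<1,
$$

*then the conclusion of Theorem III.2 holds. This includes schedules with one iteration per sample.*

The number $\gamma_{\mathsf{mpc}}$ is unchanged by an invertible linear change of the decision variable. The conditioning of the problem therefore enters this test only through $\log\kappa$.

## V. Proofs

### A. Useful lemmas

**Lemma V.1 (Steady state).** *Let $\mathcal P$ have type $(\gamma,R)$. Then $\phi(c):=\lim_{t\to\infty}\mathcal P(c\mathbf 1_{[0,\infty)})(t)$ exists and is $\gamma$-Lipschitz in $c$. Moreover, for all $u\in\mathcal S$, $c$ and $t$,*

$$
|\mathcal Pu(t)-\phi(c)|\le\gamma R\int_0^\infty\xi e^{-\xi s}|u(t-s)-c|\,ds. \tag{11}
$$

*Proof.* By shift invariance and (8), the values of the step response at times $t'>t\ge0$ differ by at most $\gamma R|c|e^{-\xi t}$. Hence the limit exists. To obtain (11), apply (8) to $u$ and $c\mathbf 1_{[-M,\infty)}$, and let $M\to\infty$.

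By (8), the response to $c\mathbf 1_{[0,M]}$ agrees with the step response on $[0,M]$. Apply (7) to $c\mathbf 1_{[0,M]}$ and $c'\mathbf 1_{[0,M]}$, square, divide by $M$, and let $M\to\infty$. This gives $|\phi(c)-\phi(c')|\le\gamma|c-c'|$. ∎

**Lemma V.2 (Localization).** *For $u\in\mathcal S$, $i\in\mathbb Z$ and integers $l\ge0$, set*

$$
\rho^i_m:=\underline v_m(u|_{[i-1,i+1]}),\qquad \beta^i_l:=2^{-l}\sum_{m\le2^l}\rho^i_m.
$$

*Then, for every $h>0$,*

$$
\sum_{i,m}(\rho^i_m)^2\le2\mathsf V(u)^2,\qquad 
\sum_{i,l}2^l(\beta^i_l)^2\le16\mathsf V(u)^2,\qquad 
\|u-u(\cdot-h)\|_2^2\le h\mathsf V(u)^2.
$$

*Proof.* Let $N_\lambda$ be the supremum of the sizes of families whose increments all exceed $\lambda$. Then $N_\lambda=\#\{m:\underline v_m>\lambda\}$, so

$$
\sum_m\underline v_m^2=\int_0^\infty2\lambda N_\lambda\,d\lambda .
$$

Families in nonoverlapping intervals can be concatenated, so this quantity is superadditive over such intervals. The intervals $[i-1,i+1]$ form two nonoverlapping collections, which proves the first bound.

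The running averages of $(\rho^i_m)_m$ are nonincreasing. Therefore $2^l(\beta^i_l)^2$ is at most twice the sum of their squares over $2^{l-1}<m\le2^l$. The second bound now follows from (3) and the first bound.

For the third bound, write

$$
\|u-u(\cdot-h)\|_2^2=\int_0^h\sum_{p\in\mathbb Z}|u(s+ph)-u(s+(p-1)h)|^2\,ds
$$

and use (V3). ∎

**Lemma V.3 (Sums of step functions).** *Partition $\mathbb R$ into intervals $W_i$, and let $g=\sum_jg_j$ pointwise. Suppose that, for each $j$, every $W_i$ is split into finitely many intervals, called cells, on which $g_j$ is constant. List the values of $|g_j|$ on the cells of $W_i$ as $c^i_{j,1}\ge c^i_{j,2}\ge\cdots$, and pad the list with zeros. Put $\omega^i_r:=\sum_jc^i_{j,r}$. Then*

$$
\mathsf V(g)\le4\|\omega\|_2,
$$

*where the norm is taken over both indices $i,r$.*

*Proof.* Assume that $\|\omega\|_2<\infty$. Fix an $m$-family, and let $e_i$ of its $2m$ endpoints lie in $W_i$.

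Fix $j$. A pair contained in one cell has zero $g_j$-increment. For any other pair, bound the increment by the sum of the values of $|g_j|$ at its endpoints. At most one pair enters a given cell and at most one leaves it, so each cell is charged at most twice. The total charge in $W_i$ is therefore at most $\sum_{p=1}^{e_i}c^i_{j,\lceil p/2\rceil}$.

Summing over $j$ and $i$, the increments of $g$ add up to at most

$$
\sum_i\sum_{p=1}^{e_i}\omega^i_{\lceil p/2\rceil}.
$$

This sum has $2m$ terms and uses each entry of $\omega$ at most twice. Hence $v_m(g)$ is at most twice the mean of the $m$ largest entries of $\omega$. Now apply (3). ∎

### B. Proof of Theorem III.1

Let $V:=\mathsf V(u)$, which we may assume finite, and let $y=\mathcal Pu$. Scaling the output, assume $\gamma=1$. A dilation of time preserves (7) and $\mathsf V$, so we may also assume $\xi=R^2$. Define

$$
J:=\lceil6\log_2R\rceil+8,\qquad\text{so that}\qquad 2^J\ge256R^6 .
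$$

For $j\ge1$, write $\Delta_jg(t):=g(t)-g(t-2^{-j})$. Also set

$$
\|g\|_{1,2}^2:=\sum_{i\in\mathbb Z}\Big(\int_i^{i+1}|g|\Big)^2,\qquad 
\|g\|_{\infty,2}^2:=\sum_{i\in\mathbb Z}\ \sup_{[i,i+2)}|g|^2\ \ge\ \|g\|_2^2 .
$$

The kernel in (8) is at most $R^3e^{-s}$. Thus, for any inputs $u_1,u_2$ and any $t\in[i,i+2)$,

$$
|\mathcal Pu_1-\mathcal Pu_2|(t)\le R^3\sum_{l\ge-1}e^{-\max\{l-1,0\}}\int_{i-l}^{i-l+1}|u_1-u_2| .
$$

The exponential weights sum to less than $4$, so Young's inequality gives

$$
\|\mathcal Pu_1-\mathcal Pu_2\|_{\infty,2}\le4R^3\|u_1-u_2\|_{1,2}. \tag{12}
$$

*Step 1: A crude bound on the output increments.* Fix $i$, $j$ and $s\in[0,2^{-j})$. The $2^j$ numbers

$$
|\Delta_ju(i+s+p2^{-j})|,\qquad 0\le p<2^j, \tag{13}
$$

are the increments of a family in $[i-1,i+1]$. By (V3), the $m$th largest is at most $\rho^i_m$. Summing them and integrating over $s$ gives $\int_i^{i+1}|\Delta_ju|\le\beta^i_j$.

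By shift invariance, $\Delta_jy=\mathcal Pu-\mathcal P(u(\cdot-2^{-j}))$. Put $M^i_j:=\sup_{[i,i+2)}|\Delta_jy|$. Then (12) and Lemma V.2 yield

$$
\sum_{i,j}2^j(M^i_j)^2\le16R^6\cdot16V^2\le2^JV^2. \tag{14}
$$

*Step 2: An energy bound summed over all scales.* Split $\Delta_ju=a_j+b_j$ as follows. For $j<J$, let $b_j=0$. For $j\ge J$, let $b_j$ equal $\Delta_ju$ at the $2^{j-J}$ points with the largest values in each list (13), and let it vanish elsewhere. Ties are broken by position, so $a_j,b_j\in\mathcal S$. The bound on the $m$th largest value gives

$$
2^j\int_i^{i+1}|a_j|^2\le\sum_{2^{j-J}<m\le2^j}(\rho^i_m)^2,\qquad 
\int_i^{i+1}|b_j|\le2^{-J}\beta^i_{j-J}\quad(j\ge J).
$$

Each $m$ occurs in the first sum for at most $J$ values of $j$. By Lemma V.2,

$$
\sum_j2^j\|a_j\|_2^2\le2JV^2,\qquad 
\sum_j2^j\|b_j\|_{1,2}^2\le16\cdot2^{-J}V^2 .
$$

Insert the intermediate input $u-b_j=u(\cdot-2^{-j})+a_j$. Applying (7) to one difference and (12) to the other, we get

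$$
\|\Delta_jy\|_2\le\|a_j\|_2+4R^3\|b_j\|_{1,2}.
$$

By Minkowski's inequality and the choice of $J$,

$$
\Big(\sum_j2^j\|\Delta_jy\|_2^2\Big)^{1/2}\le(\sqrt{2J}+1)V. \tag{15}
$$

*Step 3: The fine scales.* Fix $\theta\in[0,1)$. For $j\ge0$, let $y_j(t)$ be the value of $y$ at the last point of $\theta+2^{-j}\mathbb Z$ not exceeding $t$. By continuity,

$$
y-y_0=\sum_{j\ge1}g_j,\qquad g_j:=y_j-y_{j-1}.
$$

The window $W_i=[\theta+i,\theta+i+1)$ consists of $2^j$ cells of length $2^{-j}$. Number them from zero. The function $g_j$ vanishes on the even cells. On each odd cell, it equals the value of $\Delta_jy$ at the left endpoint.

In the notation of Lemma V.3, we therefore have $c^i_{j,r}\le M^i_j$, and $c^i_{j,r}=0$ for $r>2^{j-1}$. If $2^{l-1}<r\le2^l$ with $l\ge0$, only the indices $j>l$ contribute to $\omega^i_r$. Applying the Cauchy–Schwarz inequality to the first $J$ of them gives

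$$
\omega^i_r\le\sqrt J\Big(\sum_j(c^i_{j,r})^2\Big)^{1/2}+\sum_{p>J}M^i_{l+p}.
$$

There are at most $2^l$ such values of $r$. By Minkowski's inequality and (14), the last term has $\ell_2$ norm, over $(i,r)$, at most

$$
\sum_{p>J}\Big(\sum_{i,l}2^l(M^i_{l+p})^2\Big)^{1/2}\le\sum_{p>J}2^{(J-p)/2}V\le\tfrac52V.
$$

Lemma V.3 now gives

$$
\mathsf V(y-y_0)\le4\sqrt J\,A(\theta)+10V, \tag{16}
$$

where

$$
A(\theta)^2:=\sum_{j\ge1}\sum_{p\in\mathbb Z}\big|\Delta_jy\big(\theta+(2p+1)2^{-j}\big)\big|^2 .
$$

Moreover, $\int_0^1A(\theta)^2d\theta=\sum_j2^{j-1}\|\Delta_jy\|_2^2$. By (15), the mean of $A$ over $\theta$ is at most $(\sqrt J+2^{-1/2})V$.

*Step 4: The coarse scales.* Let $\psi:=y-\phi\circ u$. Use (11) with $c=u(t)$, followed by Minkowski's inequality and Lemma V.2. This gives

$$
\|\psi\|_2\le RV\int_0^\infty\xi e^{-\xi s}\sqrt s\,ds\le\frac{RV}{\sqrt\xi}=V.
$$

The signal $y_0$ is a sampled and held copy of $\phi\circ u+\psi$. Apply (V2) to the first term. Apply Lemma V.3, with a single step function and one cell per window, to the second. We obtain

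$$
\mathsf V(y_0)\le V+4\Big(\sum_i|\psi(\theta+i)|^2\Big)^{1/2}. \tag{17}
$$

The mean over $\theta$ of the right side is at most $V+4\|\psi\|_2\le5V$.

Finally, add (16) and (17) and average over $\theta$. Since $8\le J\le6\log_2R+9$,

$$
\mathsf V(y)\le(4J+2\sqrt{2J}+15)V\le(5J+15)V\le30\log_2(4R)\,V. \qquad\blacksquare
$$

### C. Proof of Theorem III.2

*Step 1: The subsystems as operators.* Let $\mathcal P$ map $u\in\mathcal S$ to the output of the plant started at rest. By (5) and Assumption 2, it has type $(\gamma_f,\Gamma_f/\gamma_f)$.

For $w\in\mathcal S$, define $\mathcal Qw:=E\tilde z$, where $\tilde z$ vanishes for sufficiently negative times and

$$
\tilde z(t)=\mathsf G\Big(\int_{t-1}^tw(s)\,ds,\ \tilde z(t-1)\Big),\qquad t\in\mathbb R .
$$

The signal $\mathcal Qw$ is continuous, and $\mathcal Q$ commutes with all real shifts. Apply Assumption 2 on each set $\theta+\mathbb Z$ and integrate over $\theta\in[0,1)$. A moving average does not increase the $L_2$ norm, so this proves (7) with $\gamma_{\mathsf G}$. By (6),

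$$
|\mathcal Qw-\mathcal Q\bar w|(t)\le\Gamma_{\mathsf G}\int_0^\infty(1-q)q^{\lfloor s\rfloor}|w-\bar w|(t-s)\,ds. \tag{18}
$$

Since $q^{\lfloor s\rfloor}\le e\cdot e^{-(1-q)s}$, the operator $\mathcal Q$ has type $(\gamma_{\mathsf G},e\Gamma_{\mathsf G}/\gamma_{\mathsf G})$.

The kernel in (18) is a probability density. By shift invariance, each increment of $\mathcal Qw$ is at most $\Gamma_{\mathsf G}$ times an average of the corresponding increments of shifts of $w$. Hence $v_m(\mathcal Qw)\le\Gamma_{\mathsf G}v_m(w)$. In the same way, $v_m(\mathcal Pu)\le\Gamma_fv_m(u)$. Combining these bounds with Theorem III.1 and $4e<11$ gives

$$
\mathsf V(\mathcal Pu)\le\Lambda_f\mathsf V(u),\qquad 
\mathsf V(\mathcal Qw)\le\Lambda_{\mathsf G}\mathsf V(w). \tag{19}
$$

*Step 2: Closing the loop.* Below, $c$ denotes constants that depend only on the subsystems and on $D$. Fix an in-order schedule and a solution. Define

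$$
u_k=Ez_k\ \ (k\ge0),\qquad y_k=Cx_k\ \ (k\ge-D),\qquad w_k=y_{\sigma(k)}\ \ (k\ge1),
$$

and extend these sequences by zero to smaller indices. For $K\ge1$, let $\mathsf V_K$ denote the seminorm of a sequence restricted to $k\le K$. It is finite by (V1).

Let $\hat u$ equal $u_{\min\{k,K\}}$ on $[t_k,t_{k+1})$ and vanish for $t<0$. By (V2), $\mathsf V(\hat u)\le\mathsf V_K(u)$. Let $x^\circ$ be the response to $\hat u$ from rest. By (5), almost everywhere on $[0,t_K]$,

$$
\|\dot x-\dot x^\circ\|\le\mathsf{Lip}_x(f)\|x-x^\circ\|\le\mathsf{Lip}_x(f)e^{-\zeta t}\|x_0\| .
$$

Consequently, $(y_k)_{k\le K}$ differs from a sampled copy of $\mathcal P\hat u$ by a sequence of total variation at most $cY_0$. This bound includes the $D$ initial samples. From (V1), (V2) and (19),

$$
\mathsf V_K(w)\le\mathsf V_K(y)\le\Lambda_f\mathsf V_K(u)+cY_0. \tag{20}
$$

The first inequality uses that the schedule is in order, with $\sigma(k):=-D-1$ for $k\le0$.

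Next, put $m_k=n_1+\dots+n_k$ and $m_0=0$. Let $\hat w$ equal $w_{\min\{k,K\}}$ on $[m_{k-1},m_k)$ and vanish for $t<0$. For $0\le k\le K$, the value $\mathcal Q\hat w(m_k)$ is the output that the iteration would produce from the same measurements with $z_0=0$. By (6), it differs from $u_k$ by at most $\|E\|q^k\|z_0\|$. These differences are summable, so

$$
\mathsf V_K(u)\le\Lambda_{\mathsf G}\mathsf V_K(w)+cY_0. \tag{21}
$$

By (9), (20) and (21),

$$
\sup_K\big(\mathsf V_K(u)+\mathsf V_K(w)\big)\le cY_0. \tag{22}
$$

Both sequences start at zero, so $|u_k|+|w_k|\le cY_0$. Then (5) and (6) give $Y_k\le cY_0$ for all $k$.

*Step 3: Uniform decay.* Fix integers $p>D$ and $M\ge1$. Set $k_0=0$, and let $k_{i+1}$ be the first index with $\tau_{k_{i+1}}\ge\tau_{k_i}+p$. Then $k_{i+1}-k_i\ge p$ and $\tau_{k_M}\le M(p+1)$.

By (V3) and (22), the squared diameters of $u$ and $w$ over the blocks $[k_i,k_{i+1}]$ sum to at most $cY_0^2$. On one of the first $M$ blocks, both diameters are therefore at most $cM^{-1/2}Y_0$. Let $b$ be the last index of that block, and put

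$$
\varepsilon:=e^{-\zeta(p-D)}+q^p+M^{-1/2}.
$$

Let $x^*(u)$ and $z^*(w)$ be the equilibria under constant inputs. They are Lipschitz functions that vanish at zero. Applying (5) and (6) on the chosen block gives

$$
\max_{b-D\le j\le b}\|x_j-x^*(u_b)\|+\|z_b-z^*(w_b)\|\le c\varepsilon Y_0. \tag{23}
$$

The maps $Cx^*$ and $Ez^*$ are the steady-state maps of $\mathcal P$ and $\mathcal Q$. Lemma V.1 and (23) therefore imply

$$
|w_b|\le\gamma_f|u_b|+c\varepsilon Y_0,\qquad 
|u_b|\le\gamma_{\mathsf G}|w_b|+c\varepsilon Y_0 .
$$

Since $\gamma_f\gamma_{\mathsf G}\le\Lambda_f\Lambda_{\mathsf G}<1$, we get $|u_b|+|w_b|\le c\varepsilon Y_0$. By (23) again, $Y_b\le c\varepsilon Y_0$. Choose $p$ and $M$, independently of the schedule, so that $c\varepsilon\le\frac12$.

The schedule restarted at $b$ is again in order with delay bound $D$. Repeating the argument, and using the uniform bound of Step 2 between restarts, yields

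$$
Y_k\le c\,2^{-\tau_k/(M(p+1))}Y_0 .
$$

Finally, (5) gives $\|x(t)\|\le cY_k$ on $[t_k,t_{k+1}]$, which proves (10). If all intervals are at most $\bar T$, then $\tau_k\ge t_k/\max\{1,\bar T\}$, and the decay is exponential in $t$. ∎

### D. Proof of Theorem III.3

For a stable single-input single-output CT system, let $S$ denote the transfer function of its zero-order-hold discretization with unit period. For each $R\ge1$, we first construct systems indexed by $\epsilon>0$, with Lipschitz gain at most $R$, such that

$$
\limsup_{\epsilon\to0}\,(\text{energy gain})\le1,\qquad 
\lim_{\epsilon\to0}|S(-1)|\ge\max\{1,\tfrac2\pi\ln R\}.
$$

Both gain bounds will also hold for the exact discretization with step $1/n$, for any fixed integer $n\ge R$.

If $\frac2\pi\ln R\le1$, take $\dot x=(u-x)/\epsilon$ with output $x$. All the gains equal one, and $S(-1)=-\tanh(1/(2\epsilon))$.

Otherwise, choose the integer $m\ge1$ with $2m\le R<2m+2$. Use complex states, regarded as pairs of real states, with the Euclidean norm:

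$$
\dot x^j=\lambda_jx^j+\epsilon u,\qquad \lambda_j=-\epsilon+\mathrm i\pi(2j-1),\qquad j=1,\dots,m.
$$

The output is $2\sum_j\operatorname{Im}x^j$. The Lipschitz gain is $2\sqrt m\cdot\epsilon\sqrt m/\epsilon=2m$.

The transfer function is a sum of $2m$ first-order terms, each of modulus at most one on the imaginary axis. Each term tends to zero uniformly outside any neighborhood of its own resonant frequency. These frequencies are distinct, so the energy gain is at most $1+o(1)$.

The discretization with step $1/n$ has poles of modulus $e^{-\epsilon/n}$ and input coefficients of modulus at most $1-e^{-\epsilon/n}$. Its resonant points $e^{\pm\mathrm i\pi(2j-1)/n}$ are distinct. The same two gain bounds follow.

Since $e^{\lambda_j}=-e^{-\epsilon}$, sampling with unit period aliases all the resonances to $-1$:

$$
S(-1)=2\sum_{j=1}^m\operatorname{Im}\frac{\epsilon\coth(\epsilon/2)}{\lambda_j}\ \longrightarrow\ -\frac4\pi\sum_{j=1}^m\frac1{2j-1}.
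$$

The last sum is at least $1+\frac12\ln\frac{2m+1}{3}\ge\frac12\ln(2m+2)$. This completes the construction.

Use such a system with $R=\Gamma_f/\gamma_f$ as the plant. As the iteration, use the step-$1/n$ discretization of such a system with $R=\Gamma_{\mathsf G}/\gamma_{\mathsf G}$. Multiply their outputs by $\vartheta\gamma_f$ and $\vartheta\gamma_{\mathsf G}$, where $\vartheta<1$ is close to one. For small $\epsilon$, all four gain bounds hold, and the scaled transfer functions satisfy $|S_1(-1)S_2(-1)|>1$.

By continuity, there is a real $\nu<-1$ for which the real number $\nu S_1(\nu)S_2(\nu)$ has modulus greater than one. Divide $E$ by this number, which only decreases the gains. Under the schedule $t_k=k$, $n_k=n$, the loop transfer function now equals one at $\nu$. Hence (4) has a nonzero solution whose samples are proportional to $\nu^k$.

For the last assertion, note that $R/\max\{1,\frac2\pi\ln R\}$ is increasing, while $30\log_2(11R)/(\frac2\pi\ln R)$ is decreasing for $R>1$. Both are below $100$ at $R=360$. Therefore $\Lambda\le100\underline\Lambda$. ∎

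### E. Proof of Proposition III.4

Let $m\ge2$ be a power of two. The Rudin–Shapiro signs $\epsilon_0,\dots,\epsilon_{m-1}\in\{\pm1\}$ satisfy $|\sum_i\epsilon_i\nu^i|\le\sqrt{2m}$ whenever $|\nu|=1$ [22]. Take the plant $\dot x=-x+u$ with output $x$, all of whose gains equal one. Take the iteration

$$
\mathsf G(w,z)=(w,z^0,\dots,z^{m-2}),\qquad Ez=\frac\alpha m\sum_{i=0}^{m-1}\epsilon_iz^i .
$$

With $q=1-1/m$ and $\|z\|=\sum_iq^i|z^i|$, we have $\mathsf{Lip}_z(\mathsf G)\le q$, $\mathsf{Lip}_w(\mathsf G)=1$ and $\|E\|\le e\alpha/m$. We may thus take $\Gamma_{\mathsf G}=e\alpha$ and $\gamma_{\mathsf G}=\alpha\sqrt{2/m}$. The peak-to-peak gain is $\alpha$, and $\Lambda_{\mathsf G}\to0$ as $m\to\infty$. This proves (i).

For (ii), let $t_k=kT$, $n_k=1$ and $D=3m$. First consider the limit $e^{-T}=0$, in which $x_{k+1}=Ez_k$. Suppose that $x_{1-m}\ge A$ and $x_1\le-A$ for some $A>0$. This can be arranged through the initial data. For $1\le k\le2m$, choose $\sigma(k)\in\{1-m,1\}$ so that

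$$
\epsilon_ix_{\sigma(m-i)}\ge A,\qquad \epsilon_ix_{\sigma(2m-i)}\le-A,\qquad 0\le i<m .
$$

This choice depends only on the signs $\epsilon_i$. It gives $x_{m+1}\ge\alpha A$ and $x_{2m+1}\le-\alpha A$. This is the starting situation, shifted by $2m$ steps and amplified by $\alpha$.

Extend the schedule by $\sigma(k+2m)=\sigma(k)+2m$. The transition matrix of $(z_k,x_k,\dots,x_{k-D})$ over one period then has spectral radius at least $\alpha$. It depends continuously on $e^{-T}$, so its spectral radius exceeds one for large finite $T$. ∎

### F. Proof of Proposition III.5

Let $L$ be a large perfect square, and put $g=2/\sqrt d$. The plant has inputs $u^1,u^2$ and outputs $w^1,w^2$:

$$
L^i\dot x^i=u^1-x^i\ \ (1\le i\le d),\qquad L^{d+1}\dot x^{d+1}=u^2-x^{d+1},
$$

$$
w^1=\sum_{i=1}^d(-1)^{i-1}x^i,\qquad w^2=x^{d+1}.
$$

The iteration is the backward Euler discretization of the same system, with its outputs exchanged and scaled:

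$$
(z^i)^+=\frac{L^iz^i+w^1}{L^i+1}\ \ (1\le i\le d),\qquad 
(z^{d+1})^+=\frac{L^{d+1}z^{d+1}+w^2}{L^{d+1}+1},
$$

$$
u^1=gz^{d+1},\qquad u^2=g\sum_{i=1}^d(-1)^{i-1}z^i .
$$

Both systems are contracting in the Euclidean norm. Their peak-to-peak gains are at most $d+1$ and $g(d+1)$, which gives (i).

To bound the energy gains, let $\Phi(s)=\sum_{i=1}^d(-1)^{i-1}(1+L^is)^{-1}$, with $\operatorname{Re}s\ge0$. The factor $(1+L^is)^{-1}$ is within $L^{-1/2}$ of one if $L^i|s|\le L^{-1/2}$. It is within $L^{-1/2}$ of zero if $L^i|s|\ge L^{1/2}$. At most one index falls in neither case, and its term has modulus at most one. Hence $|\Phi(s)|\le2+dL^{-1/2}\le3$ for large $L$. The DT frequency response is obtained by substituting $s=1-e^{-\mathrm i\omega}$, which has nonnegative real part. The energy gains are therefore at most $3$ and $3g$.

Say that a hold, or a batch of iterations, has *level* $j$ if its length is $L^{j+1/2}$. In the limit $L\to\infty$, it sets each state of index $i\le j$ equal to its input and leaves the other states unchanged. Use the periodic schedule whose successive pairs of hold and iteration levels are

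$$
(1,d),\ (2,d-1),\ \dots,\ (d,1),\ (d+1,d+1).
$$

In the limit system, start a period with $u^1=a$ and $x^1=\dots=x^d=a'$. The input $u^1$ stays equal to $a$ until the last batch of iterations.

After hold $j\le d$, the output $w^1$ equals $a-a'$ for odd $j$ and zero for even $j$, because $d$ is even. Within the first $d$ steps, $z^i$ is last overwritten at step $d+1-i$. It is then equal to $a-a'$ for even $i$ and to zero for odd $i$. After $d$ steps we therefore have

$$
u^2=-\frac{gd}{2}(a-a').
$$

The last step copies $u^2$ into $x^{d+1}$ and then into $z^{d+1}$, and it leaves $x^1=\dots=x^d=a$. Since $g^2d=4$, one period acts by

$$
(a,a')\mapsto(-2(a-a'),\,a).
$$

This map has the eigenvalue $-1-\sqrt3$. The limit transition matrix thus has spectral radius greater than one. By continuity, the same holds for large finite $L$. ∎

### G. Proof of Corollary IV.1

Let $P=I-H/\ell\succeq0$, and write $|z|_P^2=z^\top Pz$. Let $\tilde z_j$ and $\tilde w_j$ be the differences between two runs of the iteration. Firm nonexpansiveness of the projection gives

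$$
|\tilde z_j|_P^2+\ell^{-1}|\tilde z_j|_H^2=|\tilde z_j|^2\le\tilde z_j^\top P\tilde z_{j-1}-\ell^{-1}\tilde z_j^\top F\tilde w_j .
$$

Bounding each product on the right by half a sum of squares yields

$$
\ell\big(|\tilde z_j|_P^2-|\tilde z_{j-1}|_P^2\big)+|\tilde z_j|_H^2\le|H^{-1/2}F\tilde w_j|^2 .
$$

Summing over $j$, with $\tilde z_0=0$, shows that $\gamma_{\mathsf{mpc}}$ is an incremental energy gain.

In the Euclidean norm, we have $q=1-\mu/\ell$, $\|E\|=1$ and $\mathsf{Lip}_w(\mathsf G)\le\|F\|/\ell$. Since $\gamma_{\mathsf{mpc}}\ge\|F\|/\ell$, we may take $\Gamma_{\mathsf G}=\kappa\gamma_{\mathsf{mpc}}$. Theorem III.2 now applies. ∎

## VI. Conclusions

For globally Lipschitz contracting CT and DT subsystems, we determined, up to an absolute constant, which energy and Lipschitz gains guarantee stability under every in-order schedule. Each subsystem contributes its energy gain multiplied by the logarithm of the ratio between its two gains. The Lipschitz gains of [1] thus remain in the test, but only logarithmically, and exact peak-to-peak gains cannot take their place.

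Two questions remain open. The first is the best constant in (2), on which the practical reach of the test depends. The second is whether, under suitable additional hypotheses, a logarithmic condition also gives contraction between arbitrary solutions of a nonlinear loop.
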